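# EXACT BOUNDARIES FOR CLASSIFYING SPARSE HIGH-DIMENSIONAL DATA WITH ARBITRARILY DEPENDENT COMPONENTS

Claude

*Autonomous unpublished manuscript*

We determine when two $p$-variate populations that differ by a sparse location shift can be told apart from a fixed number of training vectors, if nothing is assumed about dependence among components. The components have a known common density $f$, with $-\log f$ regularly varying of index $\gamma$. A proportion $p^{-\beta}$ of them are shifted by the same amount $\mu$, where $f(\mu)=p^{-r+o(1)}$. If the shifts may be placed anywhere, the minimax boundary is $r=\beta/(n+1)$, where $n$ is the size of the sample from the shifted population. If they are placed at random, the boundary is strictly lower exactly when $\gamma>1$ and $\beta<(n+1)/(n+2)$. We identify it, for all $n$ and $\beta$, as the value of a combinatorial problem, and attain it by a thresholding classifier. For normal marginals, $n=1$ and $\beta>\frac12$, it consists of three segments, $r=\beta/4$, $r=2\beta-1$ and $r=\beta/2$, across which the limiting error drops from $\frac12$ to $0$. The optimal classifier uses $\mu$ and $\beta$, and we show that the need to know $\beta$ cannot in general be removed.

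**1. Introduction.** Chan and Hall [3] showed that a single training vector from each population can be enough to classify high-dimensional data. In their model about $p^{1-\beta}$ of the $p$ components are shifted, where $\frac12<\beta<1$, by an amount that the noise exceeds with probability $p^{-r}$. Their nearest-neighbor classifier is asymptotically correct when $r>2\beta-1$, provided that the components are independent or form a generalized moving average with geometrically decaying weights.

Such a restriction on dependence is hard to justify for variables that have no natural order, and one or two data vectors give little opportunity to check it. We therefore ask what can be achieved without it. We fix the marginal distribution, allow every joint distribution with those marginals, and find the minimax classification boundary.

For normal marginals, one training vector from each population and randomly placed shifts, the boundary is

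$$
r=\begin{cases}\beta/4, & \frac12<\beta\le\frac47,\\ 2\beta-1, & \frac47\le\beta\le\frac23,\\ \beta/2, & \frac23\le\beta<1.\end{cases}\tag{1.1}
$$

On the middle interval, the line of [3] is thus the exact boundary for a problem with no restriction on dependence. To the right, one can classify below that line. To the left, there are points above it at which no classifier improves on a coin toss in the worst case. In making this comparison it should be kept in mind that our classifiers use the marginal distribution, or a bound on its tail, and that of [3] does not.

Sharp boundaries for sparse signals originate with Ingster [9] and Donoho and Jin [4]. Hall, Pittelkow and Ghosh [7] compared classifiers based on small samples. The closest exact result is that of Ingster, Pouet and Tsybakov [10]. For independent normal components their boundary is $(n+1)r=\beta-\frac12$ when $\frac12<\beta\le\frac34$, and $(n+1)r=(1-\sqrt{1-\beta})^2$ when $\beta>\frac34$.

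Detection in correlated noise has been treated by Hall and Jin [5, 6] for structured Gaussian covariances, by Kotekal and Gao [11] under equicorrelation, and by Wang, Yang and Tsybakov [12] over covariance classes defined by the Frobenius norm. In multiple testing, first-moment arguments valid under all forms of dependence go back to Hommel [8] and Benjamini and Yekutieli [1]. Our simpler classifier is a conditional version of those arguments.

A single first-moment argument gives only the last segment of (1.1). The other two come from a different mechanism. Dependent noise can imitate a signal that is common to several independent vectors, but only by producing many more partial imitations. Randomly placed shifts land on some of these, creating values near $2\mu$, which must be imitated in turn. Asymptotically correct classification becomes possible when this process demands more large values than the marginal distribution can supply.

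## 2. Methodology.

2.1. *Model.* We observe $p$-vectors $X_1,\ldots,X_m$, $Y_1,\ldots,Y_n$ and $Z$, where $m\ge0$ and $n\ge1$ are fixed and $p\to\infty$. Let $\mathcal P$ be the class of all distributions on $\mathbb R^p$ whose marginals equal a given distribution $F$. For an unknown $P\in\mathcal P$ and an unknown set $S\subseteq\{1,\ldots,p\}$, the populations are given by

$$
X^{(k)}=U^{(k)},\qquad Y^{(k)}=U^{(k)}+\mu\,1(k\in S),\qquad U\sim P.\tag{2.1}
$$

Each data vector has its own independent copy of $U$, and $Z$ comes from one of the two populations.

Throughout, $F$ has a bounded density $f$, positive for large arguments, and $-\log f$ is regularly varying at $+\infty$ with index $\gamma\ge0$. The normal distribution has $\gamma=2$, the exponential has $\gamma=1$, and Subbotin distributions give every $\gamma>0$. Pareto and Student distributions have $\gamma=0$.

We take $\mu\to\infty$ with $-\log f(\mu)\sim r\log p$, where $r>0$. By the uniform convergence theorem and Potter's bounds ([2], Section 1.5), for each integer $l\ge1$ and $x=l\mu+o(\mu)$,

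$$
f(x)=p^{-rl^\gamma+o(1)},\qquad\text{and, if }\gamma>0,\qquad 1-F(x)=p^{-rl^\gamma+o(1)}.\tag{2.2}
$$

For $\gamma>0$, therefore, $r$ has the same meaning as in [3].

Let $0<\beta<1$ and $\varepsilon=p^{-\beta}$. We consider two models for $S$.

- *Arbitrary positions:* $S$ is any set of size $\lceil p^{1-\beta}\rceil$.
- *Random positions:* each index belongs to $S$ with probability $\varepsilon$, independently of the other indices and of the noise. Error probabilities include an average over $S$.

The minimax errors $R_{\rm arb}$ and $R_{\rm ran}$ are infima, over possibly randomized classifiers, of the largest probability of misclassification. That largest value is taken over $P\in\mathcal P$, over the two origins of $Z$ and, for $R_{\rm arb}$, over $S$. Neither error exceeds $\frac12$.

2.2. *A classifier based on coincidences.* For an interval $I$, let $C_Y(I)$ be the number of components at which all of $Y_1,\ldots,Y_n$ lie in $I$. Let $C_{YZ}(I)$ be the number at which $Z$ does so as well. Given a family $\mathcal I$ of at most $(\log p)^2$ intervals, assign $Z$ to the $Y$ population if and only if

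$$
C_{YZ}(I)>(\log p)^3F(I)\,C_Y(I)\quad\text{for some }I\in\mathcal I.\tag{2.3}
$$

We require that some $I\in\mathcal I$ contain $(\mu-\log\mu,\mu+\log\mu)$ and have $F(I)=p^{-r+o(1)}$. That interval itself qualifies, because $\int_\mu^{2\mu}f\le1$ forces $\log\mu=O(\log p)$. When $\gamma>0$ we may instead use the upper half-lines with probabilities $e^{-j}$, $1\le j\le(\log p)^2$. The classifier then depends on neither $\mu$ nor $\beta$.

2.3. *A classifier with several thresholds.* Let $\gamma>0$. Put $t_0=-\infty$, and for $l\ge1$ put $t_l=l\mu-\log\mu$ and $\pi_l=1-F(t_l)$. A *pattern* is a vector $v=(v_0,\ldots,v_n)$ of nonnegative integers. Define

$$
C(v)=\#\{k: Z^{(k)}>t_{v_0}\text{ and }Y_i^{(k)}>t_{v_i}\text{ for }1\le i\le n\}.
$$

Write $E_iv$ for $v$ with its $i$th entry replaced by zero. Let $e_Z=(1,0,\ldots,0)$, $e_Y=(0,1,\ldots,1)$ and $\mathbf 1=e_Y+e_Z$. Inequalities and positive parts of patterns are taken entrywise.

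Assign $Z$ to the $X$ population if and only if, for every pattern $v$,

$$
\begin{aligned}
C(v)&\le(\log p)\,\pi_{v_0}C(E_0v)&&\text{if }v_0\ge1,\\
C(v)&\le(\log p)\{\pi_{v_i}C(E_iv)+\varepsilon\,C((v-e_Y)_+)\}&&\text{if }i\ge1,\ v_i\ge1.
\end{aligned}\tag{2.4}
$$

With probability tending to 1, only boundedly many of the counts are nonzero.

2.4. *An example.* The following informal calculation shows how (2.4) works. Take normal marginals, $n=1$, $\beta=0.55$ and $r=0.14$, so that $r$ is well below $\beta/2$. Suppose that positions are random, that $Z$ comes from the $Y$ population, and that (2.4) nevertheless holds.

Both $Y_1$ and $Z$ exceed $t_1$ at about $p^{0.45}$ shifted components. By (2.4), $Y_1$ must then exceed $t_1$ at $p^{0.59}$ components or more, and most of these exceedances are due to noise. The set $S$ meets about $p^{0.04}$ of them, and there $Y_1$ exceeds $t_2$ and $Z$ exceeds $t_1$.

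Since $\pi_2\approx p^{-0.56}$, (2.4) now requires $Z$ to exceed $t_1$ at $p^{0.60}$ components. Exchanging the roles of the two vectors gives $p^{0.61}$, then $p^{0.62}$, and eventually a contradiction.

## 3. Theoretical properties.

3.1. *Summary.* Section 3.2 treats arbitrary positions. Section 3.3 contains the main theorem, which gives the boundary for random positions. Explicit formulae are in Section 3.4, and Section 3.5 concerns unknown sparsity. The assumptions of Section 2.1 apply to all results, and proofs are in Section 4.

3.2. *Case of arbitrary positions.*

THEOREM 1. *Let $\gamma\ge0$. If $(n+1)r>\beta$, then the error rates of the classifier (2.3) converge to zero, uniformly in $P\in\mathcal P$, for both arbitrary and random positions. If $(n+1)r<\beta$, then $R_{\rm arb}\to\frac12$.*

The lower bound uses blocks of identical components to reduce the effective dimension, a phenomenon studied in [5].

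3.3. *Case of random positions.* Define the *cost* of a pattern by $c(v)=\sum_{i:v_i\ge1}v_i^\gamma$. An *erasure* of $v$ is obtained by replacing some of its entries, possibly none, by zero. It is *proper* if it has at least one zero entry.

A *cascade* is a sequence of patterns $v(0)=0,v(1),\ldots,v(J)$ in which

$$
v(j)=w(j)+\mathbf 1,\qquad w(j)\text{ a proper erasure of }v(j-1).
$$

Its *exponents* are

$$
x_0=1,\qquad x_j=x_{j-1}+r\{c(v(j-1))-c(w(j))\}-\beta.\tag{3.1}
$$

One may think of $p^{x_j}$ as the number of components forced to show the pattern $v(j)$. The cascade is *live* if every $x_j\ge0$. It *succeeds* if it is live and $x_J+rc(v(J))>1$. Success persists when $r$ is increased or $\beta$ is decreased. Put

$$
\rho(\beta)=\inf\{r>0:\text{some cascade succeeds}\}.\tag{3.2}
$$

This quantity depends only on $\beta$, $n$ and $\gamma$. The cascade with $J=1$ shows that $\rho(\beta)\le\beta/(n+1)$.

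THEOREM 2. *Let $\gamma>0$, and let positions be random. If $r>\rho(\beta)$, then the error rates of the classifier (2.4) converge to zero, uniformly in $P\in\mathcal P$. If $r<\rho(\beta)$, then*

$$
\liminf_{p\to\infty}R_{\rm ran}\ge\tfrac12(n+2)^{-(m+n+1)}.
$$

The positive results tolerate heterogeneity. For $\gamma>0$, the proofs for (2.4), and for (2.3) with half-lines, use only three properties of the noise. Different vectors are independent; $\Pr(U^{(k)}>t)\le1-F(t)$ for all $k$ and $t$; and $\Pr(U^{(k)}\le-t)\to0$ as $t\to\infty$, uniformly in $k$ and $p$. Subject to these, the marginals may be unknown and unequal.

3.4. *Explicit form of the boundary.* For $\gamma>1$ and $\beta>\frac12$, put $\eta=2^\gamma-2$ and

$$
\tilde\rho(\beta)=\min_{0\le k\le n}\max\Big\{\frac{\beta}{n+1+\eta k},\ \frac{2\beta-1}{n+1-k}\Big\}.\tag{3.3}
$$

THEOREM 3. (a) *If $0\le\gamma\le1$ and $(n+1)r<\beta$, then $R_{\rm ran}\to\frac12$.*

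(b) *Let $\gamma>1$ and $\beta>\frac12$. If $r<\tilde\rho(\beta)$, then $R_{\rm ran}\to\frac12$. Moreover, $\rho(\beta)\ge\tilde\rho(\beta)$, with equality whenever the minimum in (3.3) is attained at some $k\le(n+1)/2$.*

(c) *If $\gamma>1$, then $\rho(\beta)<\beta/(n+1)$ if and only if $\beta<(n+1)/(n+2)$.*

(d) *If $\gamma>1$ and $n=1$, then for all $0<\beta<1$,*

$$
\rho(\beta)=\min\Big[\frac\beta2,\ \inf_{L\ge2}\max\Big\{\frac{(L-1)\beta}{L^\gamma+L-2},\ \frac{L\beta-1}{L-1}\Big\}\Big],
$$

*where $L$ ranges over the integers.*

When $n=1$, the condition for equality in (b) always holds. For $\gamma>1$ and $\beta>\frac12$, the limit of $R_{\rm ran}$ therefore drops from $\frac12$ to $0$ at

$$
r=\min\big[\tfrac12\beta,\ \max\{2^{-\gamma}\beta,\ 2\beta-1\}\big].
$$

Taking $\gamma=2$ gives (1.1).

For normal marginals and general $n$, the two terms in (3.3) cross at $k=(n+1)(1-\beta)/(5\beta-2)$. Hence (3.3) is the exact boundary for every $n$ when $\beta\ge\frac58$, and for all large $n$ when $\beta>\frac47$. In the latter range,

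$$
(n+1)\rho(\beta)\to\tfrac13(5\beta-2)\qquad\text{as }n\to\infty.
$$

This limit lies strictly between the value for independent components and the value $\beta$ for arbitrary positions.

Outside the cases covered by (a) and (b), we show only that the error is bounded away from zero below the boundary. We do not determine its limit.

3.5. *Unknown sparsity.* For detection with independent normal components, higher criticism attains the boundary without knowledge of $\beta$ [4]. The analogous statement is false here.

THEOREM 4. *Let $F$ be standard normal, $n=1$ and positions random. Suppose that $\frac12<\beta\le\frac47$ and $\frac14\beta<r<\frac{11}{40}\beta$, and put $\beta'=\frac35\beta$. Then $r>\rho(\beta)\ge\rho(\beta')$, but no single sequence of classifiers has error rates converging to zero, uniformly in $P\in\mathcal P$, at both $(\beta,r)$ and $(\beta',r)$.*

## 4. Technical arguments.

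We write $N=n+1$. "With high probability" means with probability tending to 1, uniformly in $P$.

4.1. *Proof of Theorem 1.* If $Z$ comes from the $X$ population, then it is independent of the $Y_i$'s, and the conditional mean of $C_{YZ}(I)$ given them is $F(I)C_Y(I)$. By Markov's inequality, (2.3) has probability at most $1/\log p$.

Let $Z$ come from the $Y$ population, and let $I$ be the interval required in Section 2.2. We may condition on $S$ and assume that $|S|\asymp p^{1-\beta}$. The expected proportion of indices in $S$ that are not counted by $C_{YZ}(I)$ tends to zero. So, with high probability,

$$
C_{YZ}(I)\ge\tfrac12|S|,\qquad C_Y(I)\le|S|+(\log p)\,pF(I)^n.
$$

The right-hand side of (2.3) is then at most $p^{o(1)}(|S|p^{-r}+p^{1-Nr})$. This is $o(|S|)$ when $Nr>\beta$.

For the converse, form $J\sim p^\beta$ disjoint blocks of size $\lceil p^{1-\beta}\rceil$. Let the noise be constant within blocks and otherwise independent, and let $S$ be a block chosen at random. Fix $A$ with $\kappa=F([-A,A])>0$. Conditioning the at most $N$ shifted noise values to lie in $[-A,A]$ changes the law of the data by at most $N(1-\kappa)$ in total variation.

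After this change, consider the likelihood ratio with respect to unshifted data, for either origin of $Z$. It is an average of $J$ independent variables with mean 1, each bounded by $p^{Nr+o(1)}$, by (2.2). Its variance tends to zero if $Nr<\beta$. Letting $A\to\infty$ shows that the two laws of the data merge in total variation. ∎

4.2. *Proof of the first part of Theorem 2.* Let $M(v)$ be defined like $C(v)$, but from the noise vectors. Then $M(v)\le C(v)$, and both counts are nonincreasing in $v$. Choose an integer $K$ with $rK^\gamma>1$. With high probability no noise value exceeds $t_K$, in which case both counts vanish whenever an entry of $v$ exceeds $K$. All union bounds below are therefore over a fixed finite set.

*Suppose that $Z$ comes from the $X$ population.* The first line of (2.4) holds with high probability, by Markov's inequality conditional on the $Y_i$'s.

For the second line, split $C(v)$ into its contributions from outside and inside $S$. Given $S$ and all vectors other than $Y_i$, the first contribution has mean at most $\pi_{v_i}C(E_iv)$. Every index in the second contribution is counted by $M((v-e_Y)_+)$. Given the noise, that contribution therefore has mean at most $\varepsilon M((v-e_Y)_+)$. Markov's inequality and $M\le C$ give (2.4) with high probability.

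*Suppose that $Z$ comes from the $Y$ population.* The same arguments show that, with high probability, for all $v$,

$$
\begin{gathered}
M(v)\le(\log p)\pi_{v_i}M(E_iv)\quad\text{if }v_i\ge1,\\
C(v)\le M(v)+(\log p)\,\varepsilon M((v-\mathbf 1)_+).
\end{gathered}\tag{4.1}
$$

Also with high probability,

$$
C(w+\mathbf 1)\ge\tfrac14\varepsilon M(w)\quad\text{whenever }\varepsilon M(w)\ge\log p.\tag{4.2}
$$

To see this, note that the set counted by $M(w)$ is independent of the noise vectors for which $w_i=0$. By Markov's inequality, with high probability all those vectors exceed $-\log\mu$ on at least half of the set. Each such index that belongs to $S$ is counted by $C(w+\mathbf 1)$. Chebyshev's inequality, conditional on the noise, gives (4.2).

Assume that the error rate does not converge uniformly to zero. Then, along a sequence of values of $p$, there are realizations satisfying (2.4), (4.1) and (4.2), with no noise value above $t_K$. Pass to a subsequence along which

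$$
\frac{\log C(v)}{\log p}\to h(v),\qquad \frac{\log M(v)}{\log p}\to g(v)
$$

for every $v$. The limits lie in $\{-\infty\}\cup[0,1]$, are nonincreasing in $v$, and equal $-\infty$ outside a finite set. Also $h(0)=1$. By (2.2), for $v_i\ge1$ wherever $E_i$ appears,

$$
g(E_iv)\ge g(v)+rv_i^\gamma,\tag{4.3}
$$

$$
g(v)\le h(v)\le\max\{g(v),\ g((v-\mathbf 1)_+)-\beta\},\tag{4.4}
$$

$$
h(w+\mathbf 1)\ge g(w)-\beta\quad\text{if }g(w)>\beta,\tag{4.5}
$$

$$
h(v)\le\max\{h(E_iv)-rv_i^\gamma,\ h((v-e_Y)_+)-\beta\}.\tag{4.6}
$$

When $i=0$, the second term in (4.6) may be omitted. Let $\mathcal Z$ be the set of patterns that have a zero entry.

*Step 1.* Suppose that $w\in\mathcal Z$, that $h(w)>\beta$, and that $g(u)=h(u)$ for every $u\in\mathcal Z$ with $h(u)=h(w)$. We claim that

$$
h(E_i(w+\mathbf 1))\ge h(w)-\beta+r(w_i+1)^\gamma\quad\text{for all }i.\tag{4.7}
$$

Let $w^*=w+te_Z$, where $t\ge0$ is the largest integer for which $h(w^*)=h(w)$. If $w_0=0$, then (4.6) with $i=0$ gives $h(w+e_Z)\le h(w)-r$, so $t=0$. If $w_0>0$, then some other entry of $w$ is zero. In both cases $w^*\in\mathcal Z$, and so $g(w^*)=h(w)$.

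By (4.5) and the choice of $t$,

$$
h(w^*+\mathbf 1)\ge h(w)-\beta>h(w^*+e_Z)-\beta.
$$

At $v=w^*+\mathbf 1$, inequality (4.6) must therefore hold through its first term. This gives (4.7) with $w^*$ in place of $w$. Monotonicity gives (4.7) itself.

*Step 2.* We claim that $g(u)=h(u)$ for all $u\in\mathcal Z$ with $h(u)>0$. If not, choose a counterexample with $h(u)$ as large as possible, and put $w=(u-\mathbf 1)_+\in\mathcal Z$. By (4.4), $h(w)\ge g(w)\ge h(u)+\beta$, so Step 1 applies to $w$.

Choose $i$ with $u_i=0$. Then $E_i(w+\mathbf 1)\ge u$, and (4.7) yields $h(u)\ge h(u)+r$, which is impossible. The claim follows. Consequently (4.7) holds for every $w\in\mathcal Z$ with $h(w)>\beta$.

*Step 3.* Since $r>\rho(\beta)$, some cascade succeeds at a smaller value of $r$. At $r$ itself it succeeds with all exponents positive, because $x_1=1-\beta$ and $x_j$ is strictly increasing in $r$ for $j\ge2$.

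We show by induction that $h(w(j))\ge x_j+\beta$. For $j=1$ both sides equal 1. If the inequality holds for $j$, then (4.7) and Step 2 give

$$
g(E_iv(j))\ge x_j+r\,v_i(j)^\gamma\quad\text{for all }i.
$$

By (4.3), every proper erasure $w$ of $v(j)$ then satisfies

$$
h(w)\ge x_j+r\{c(v(j))-c(w)\}.
$$

Taking $w=w(j+1)$ completes the induction. Taking $j=J$ and $w=0$ gives $1=h(0)\ge x_J+rc(v(J))>1$, a contradiction. ∎

4.3. *Construction of noise distributions.* The lower bounds rest on a converse to (4.3): pattern frequencies that satisfy its inequalities with room to spare can be produced by independent vectors.

In this subsection, patterns have any fixed length $d$. Let $\omega=\omega_p$ be probability distributions on a fixed finite set $\mathcal V$ of patterns, which we may take to be closed under erasure. Call $\omega$ *admissible* if there exists $r_2>r$ such that each $v\in\mathcal V$ satisfies either $p\,\omega(v)\to0$ or, for all large $p$,

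$$
\omega(E_iv)\ge p^{r_2v_i^\gamma}\max\{\omega(v),p^{-1}\}\quad\text{whenever }v_i\ge1.\tag{4.8}
$$

Fix $A$ with $\kappa=F([-A,A])>0$. Let $\mathcal L(\omega)$ be the law of a $d\times p$ array with independent columns distributed as $\mu V+\xi$. Here $V\sim\omega$, and the entries of $\xi$ are drawn independently from $F$ conditioned on $[-A,A]$.

LEMMA 1. *If $\omega$ is admissible, then for large $p$ there are random probability measures $Q_1,\ldots,Q_d$ on $\mathbb R^p$, with all marginal densities at most $f/\kappa$, such that $E(Q_1\otimes\cdots\otimes Q_d)$ is within $o(1)$ of $\mathcal L(\omega)$ in total variation.*

PROOF. Choose $r_1\in(r,r_2)$ and put $q_l=\lceil p^{r_1l^\gamma}\rceil$. Let $H(v)$ be the number of occurrences of $v$ among $p$ independent draws from $\omega$. By (4.8) and the inequalities of Markov and Chebyshev, with probability tending to 1,

$$
H(E_iv)\ge|\mathcal V|\,q_{v_i}H(v)\quad\text{whenever }v_i\ge1.\tag{4.9}
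$$

If (4.9) fails, replace all the draws by the zero pattern. Given $H$, we construct an integer array with independent rows whose pattern counts equal $H$ with probability one.

The building block is a factorial design. For $v\in\mathcal V$, take one column for each element of $\prod_{i:v_i\ge1}\{1,\ldots,q_{v_i}\}$. If $v_i=0$, row $i$ is zero. Otherwise row $i$ chooses an element of $\{1,\ldots,q_{v_i}\}$ uniformly, independently of the other rows. It equals $v_i$ in the columns whose $i$th coordinate is the chosen element, and is zero elsewhere.

Whatever the choices, exactly one column of this design has pattern $v$. Each other erasure $u$ of $v$ occurs exactly

$$
a(v,u)=\prod_{i:\,u_i=0<v_i}(q_{v_i}-1)
$$

times, and no further patterns occur.

In order of decreasing number of nonzero entries, define

$$
\nu(u)=H(u)-\sum_v\nu(v)a(v,u),
$$

where the sum is over those $v\ne u$ of which $u$ is an erasure. Repeated use of (4.9) gives $H(v)a(v,u)\le H(u)/|\mathcal V|$ for such $v$. By induction, $\nu(u)$ is an integer between $0$ and $H(u)$. Placing $\nu(v)$ independent copies of each design side by side yields an array with independent rows and pattern counts $H$.

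Permute the columns uniformly at random, multiply by $\mu$, and add independent copies of $\xi$. Let $Q_i$ be the conditional law of row $i$, given $H$ and the permutation. The unconditional law of the array is $E(Q_1\otimes\cdots\otimes Q_d)$. It differs from $\mathcal L(\omega)$ only through the event that (4.9) fails.

Finally, each marginal density of $Q_i$ is at most $f/\kappa$ on $[-A,A]$. Elsewhere it is supported on a single interval $[l\mu-A,l\mu+A]$, where it is at most $(\sup f)/(\kappa q_l)$. By (2.2), this is below $f/\kappa$ for large $p$. ∎

If $Q$ has marginal densities $f_k\le f/\kappa$, let $Q'$ be the product measure with marginal densities $(f-\kappa f_k)/(1-\kappa)$. Then $\kappa Q+(1-\kappa)Q'$ belongs to $\mathcal P$. We call it the *completion* of $Q$.

For a zero–one vector $e$, let $B_{e,\varepsilon}=(1-\varepsilon)\delta_0+\varepsilon\delta_e$. Shifting the rows indicated by $e$, at random positions, changes $\mathcal L(\omega)$ into $\mathcal L(\omega*B_{e,\varepsilon})$, where $*$ denotes convolution.

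LEMMA 2. *Let $\omega_X$ and $\omega_Y$ be admissible distributions on patterns $(v_0,\ldots,v_n)$. Suppose that $\omega_X*B_{e_Y,\varepsilon'}$ and $\omega_Y*B_{\mathbf 1,\varepsilon}$ are at total variation distance $o(p^{-1})$. For any classifier, add its worst-case error when $Z$ is from $X$ and the shift probability is $\varepsilon'$ to its worst-case error when $Z$ is from $Y$ and the shift probability is $\varepsilon$. The lower limit of this sum is at least $(n+2)^{-(m+n+1)}$.*

PROOF. Apply Lemma 1 to $\omega_X$ in the first case and to $\omega_Y$ in the second, labeling the resulting measures $Q_0,\ldots,Q_n$. Let $Q_{n+1}$ have independent components, distributed as $F$ conditioned on $[-A,A]$. Take $P$ to be the completion of the average of these $n+2$ measures. In each case this defines a prior on $\mathcal P$, independent of $S$.

With probability $\{\kappa/(n+2)\}^{m+n+1}$, the noise in $Z$ is drawn from $Q_0$, that in each $Y_i$ from $Q_i$, and that in every $X_j$ from $Q_{n+1}$. Conditional on this event, the laws of the data in the two cases are within $o(1)$ of each other. The two conditional errors therefore sum to at least $1-o(1)$. Let $A\to\infty$. ∎

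4.4. *Proof of the second part of Theorem 2.* Choose $r'\in(r,\rho(\beta))$, and compute exponents with $r'$ in place of $r$. No cascade succeeds.

To a live cascade, and a proper erasure $w'$ of its last pattern, attach the value

$$
x_J+r'\{c(v(J))-c(w')\}.\tag{4.10}
$$

We allow $J=0$. The value lies between $0$ and $1-r'c(w')$. Let $\mathcal W$ be the set of patterns $w$ that satisfy $w\le w'$ for some such pair, and let $b(w)$ be the supremum of (4.10) over those pairs. Then $\mathcal W$ is finite, $b(0)=1$, and $0\le b(w)\le1-r'$ for $w\ne0$.

Erasing a further entry shows that, for $w\in\mathcal W$ with $w_i\ge1$,

$$
b(E_iw)\ge b(w)+r'w_i^\gamma.\tag{4.11}
$$

If (4.10) exceeds $\beta$, the cascade remains live when $w'+\mathbf 1$ is appended to it. Hence, if $b(w)>\beta$ and $e$ is any zero–one vector, then $E_i(w+e)\in\mathcal W$ and

$$
b(E_i(w+e))\ge b(w)-\beta+r'(w_i+1)^\gamma.\tag{4.12}
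$$

Define a distribution on $\mathcal W$ by

$$
\omega_0(w)=p^{b(w)-1}/\log p\quad(w\ne0),\tag{4.13}
$$

with the remaining mass, which tends to 1, placed at $0$.

We claim that $\omega=\omega_0*B_{e,\varepsilon}$ is admissible. We have

$$
\omega(v)=(1-\varepsilon)\omega_0(v)+\varepsilon\omega_0(v-e).
$$

The first term vanishes unless $v\in\mathcal W$. The second is $o(p^{-1})$ unless $v-e\in\mathcal W$ and $b(v-e)>\beta$. If neither condition holds, then $p\,\omega(v)\to0$.

Otherwise let $x\ge0$ be the larger of $b(v)$ and $b(v-e)-\beta$, among those that are defined. Then $\max\{\omega(v),p^{-1}\}\le2p^{x-1}$. By (4.11) and (4.12), $b(E_iv)\ge x+r'v_i^\gamma$ whenever $v_i\ge1$. Thus (4.8) holds for any $r_2\in(r,r')$, proving the claim.

Now take

$$
\omega_X=\omega_0*B_{\mathbf 1,\varepsilon},\qquad\omega_Y=\omega_0*B_{e_Y,\varepsilon}.
$$

Under each hypothesis, the noise imitates the signal that belongs to the other. Since convolution is commutative, $\omega_X*B_{e_Y,\varepsilon}=\omega_Y*B_{\mathbf 1,\varepsilon}$. Lemma 2, with $\varepsilon'=\varepsilon$, completes the proof. ∎

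4.5. *Proof of Theorem 3.* We first enlarge the class of cascades. In a *free cascade* the patterns have any fixed length $d$, the erasure $w(j)$ need not be proper, and $v(j)-w(j)$ is any zero–one vector with at most $N$ ones. Exponents are still given by (3.1).

Put $\sigma_j=1-x_j-rc(v(j))$. A live cascade succeeds precisely when $\sigma_J<0$. We have $\sigma_0=0$ and

$$
\begin{aligned}
x_j&=1-\beta-\sigma_{j-1}-rc(w(j)),\\
\sigma_j&=\sigma_{j-1}+\beta-r\{c(v(j))-c(w(j))\}.
\end{aligned}\tag{4.14}
$$

*Step 1: Growth of $\sigma_j$.* Assume the hypothesis of (a), or that $\gamma>1$, $\beta>\frac12$ and $r<\tilde\rho(\beta)$. In both cases $Nr<\beta$. We show that, along any live free cascade, $\sigma_j$ increases at each step by at least a fixed positive amount. Since $\sigma_j\le1$, it follows that live free cascades have bounded length, and that none succeeds.

If $\gamma\le1$, then $c(v(j))-c(w(j))\le N$, and the assertion is immediate.

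If $\gamma>1$, put $G(l)=(l+1)^\gamma-l^\gamma-1$, so that $G(0)=0$ and $G(1)=\eta$. For integers $l\ge0$,

$$
0\le G(l)\le\eta\lfloor l^\gamma\rfloor.
$$

Indeed, when $\gamma\le2$, concavity gives $G(l)\le\eta l$. When $\gamma>2$, convexity gives $G(l)=l^\gamma G(1/l)\le\eta l^{\gamma-1}$, which suffices for $l\ge2$. With $k=\lfloor c(w(j))\rfloor$, we deduce that

$$
c(v(j))-c(w(j))\le N+\eta k.
$$

In particular, $\sigma_1\ge\beta-Nr>0$. If $\sigma_{j-1}\ge\beta-Nr$ and $x_j\ge0$, then (4.14) gives $(N-k)r\ge2\beta-1>0$. Hence $k\le n$, and $r<\tilde\rho(\beta)$ forces $r(N+\eta k)<\beta$. So $\sigma_j-\sigma_{j-1}\ge\beta-r(N+\eta k)>0$. As $k$ takes only finitely many values, the assertion follows by induction.

*Step 2: Convergence of the error to $\frac12$.* Keep the assumptions of Step 1, and choose $r'>r$ that also satisfies them. Put $T=m+n+1$ and fix $d>T^2$.

Let $\mathcal W$ now consist of all erasures of last patterns of live free cascades, computed with $r'$. Let $b(w)$ be the supremum of the corresponding values (4.10). By Step 1, $\mathcal W$ is finite, $b(0)=1$, and $0\le b(w)\le1-r'$ for $w\ne0$. Inequality (4.11) holds as before. Define $\omega_0$ by (4.13).

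For each zero–one $d$-vector $e$ with $n$ or $n+1$ ones, let $K_e$ be uniform on $\{1,\ldots,d\}$, independently. Let $\omega$ be the convolution of $\omega_0$ with $K_e$ copies of $B_{e,\varepsilon}$ for every such $e$.

Each possible $\omega$ is admissible. To check this, note that $\omega(v)$ is a sum of boundedly many terms, each at most $\omega_0(w)\varepsilon^j$, where $v-w$ is a sum of $j$ of the vectors $e$. Such a term is $o(p^{-1})$ unless $b(w)>j\beta$, or $w=0$ and $j\beta\le1$. In those cases, extending a cascade by $j$ steps shows that $v\in\mathcal W$ and $b(v)\ge b(w)-j\beta$. Therefore $p\,\omega(v)\to0$ off $\mathcal W$, and $\omega(v)=p^{b(v)-1+o(1)}$ on $\mathcal W$. Now (4.11) gives (4.8).

Given the $K_e$'s, apply Lemma 1, and let $P$ be the completion of $d^{-1}\sum_iQ_i$. With probability at least $\kappa^T(1-T^2/d)$, the $T$ noise vectors are drawn from distinct $Q_i$'s. Condition on their indices.

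Up to $o(1)$ in total variation, the data are then the corresponding rows of $\mathcal L(\omega*B_{e,\varepsilon})$, averaged over the $K$'s, where $e$ marks the shifted rows. The extra convolution merely replaces $K_e$ by $K_e+1$, which changes its law by $1/d$. The conditional laws of the data for the two origins of $Z$ are thus within $2/d+o(1)$. Hence

$$
\liminf R_{\rm ran}\ge\tfrac12\kappa^T(1-T^2/d)(1-2/d).
$$

Letting $d,A\to\infty$ proves (a) and the first assertion of (b). Step 1 also gives $\rho\ge\tilde\rho$.

*Step 3: Successful cascades.* Let $\gamma>1$, $0<\beta<1$ and $1\le k\le N/2$. Suppose that

$$
r>\max\Big\{\frac{\beta}{N+\eta k},\ \frac{2\beta-1}{N-k}\Big\}.
$$

Fix two disjoint sets of $k$ entries. At steps $j\ge2$, retain these sets alternately and erase everything else. Each such $w(j)$ consists of $k$ ones and $N-k$ zeros. By (4.14), $\sigma_j$ decreases from $\sigma_1=\beta-Nr$ by $r(N+\eta k)-\beta>0$ at each step, while

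$$
x_j\ge1-2\beta+(N-k)r>0.
$$

The cascade therefore eventually succeeds. Together with $\rho\le\beta/N$, which covers $k=0$, this completes (b).

Taking $k=1$ shows that $\rho<\beta/N$ when $(2\beta-1)/n<\beta/N$, that is, when $\beta<(n+1)/(n+2)$. For other $\beta$, (3.3) gives $\tilde\rho=\beta/N$. This proves (c).

*Step 4: The case $n=1$.* Let $r<\beta/2$, and consider a shortest successful cascade. It has $\sigma_j\ge0$ for $j<J$. No $w(j)$ with $j\ge2$ is zero, since otherwise the earlier steps could be deleted.

After its first step, the cascade therefore splits into rounds. Up to the order of the entries, a round starts from the erasure $(1,0)$ and passes through $(2,1),\ldots,(L,1)$, for some $L\ge2$. Then either the entry $L$ is erased or the cascade ends.

By (4.14), such a round changes $\sigma$ by

$$
D_L=(L-1)\beta-r(L^\gamma+L-2).
$$

If it starts with the value $\sigma$, its smallest exponent is its last, namely $1-\sigma-(L-1)\beta+(L-3)r$.

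Success requires a round with $D_L<0$. The first such round starts with $\sigma\ge\sigma_1=\beta-2r$, so $1-L\beta+(L-1)r\ge0$. Conversely, if these two inequalities hold for some $L$, then repeating that round gives a successful cascade. This proves (d). ∎

4.6. *Proof of Theorem 4.* By (1.1), $\rho(\beta)=\beta/4<r$, and $\rho$ is nondecreasing. Put $\varepsilon'=p^{-\beta'}$, $\theta=\varepsilon/(1-\varepsilon)$, $\phi=\varepsilon'/(1-\varepsilon')$ and $\zeta=p^{-7\beta/10}$.

Represent the pattern $(v_0,v_1)$ by the monomial $z^{v_0}y^{v_1}$. Let $\omega_X$ and $\omega_Y$ be proportional to the coefficients of

$$
\begin{aligned}
G_X&=1+\phi y+\zeta z+2\theta yz+\zeta^2z^2+\theta\zeta yz^2,\\
G_Y&=1+2\phi y+\zeta z+(\theta+\phi\zeta)yz+\phi^2y^2+\zeta^2z^2.
\end{aligned}
$$

All these coefficients exceed $p^{-1}$ by a power of $p$, because $1.7\beta<1$. Up to constants, erasing an entry equal to 1 multiplies a coefficient by at least $p^{0.3\beta}$, and erasing an entry equal to 2 multiplies it by at least $p^{1.1\beta}$. Since $r<0.3\beta$ and $4r<1.1\beta$, both distributions are admissible.

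Direct expansion gives

$$
G_X(1+\phi y)-G_Y(1+\theta yz)=\phi\zeta^2yz^2-\theta^2y^2z^2-\theta\phi^2y^3z-\theta\zeta^2yz^3.
$$

Every coefficient on the right is $O(p^{-2\beta})=o(p^{-1})$. After normalization, the two products on the left represent $\omega_X*B_{e_Y,\varepsilon'}$ and $\omega_Y*B_{\mathbf 1,\varepsilon}$. Lemma 2 now gives the result. ∎
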